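\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\AA{\mathcal{A}}
\def\MM{\mathcal{M}}
\def\EE{\mathcal{E}}
\def\OO{\mathcal{O}}
\def\DD{\mathcal{D}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{The Full Symmetry Group of the\\ Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wide physics-informed neural networks are described by two kernels on the space of differential operators evaluated at points: the covariance of the initial output and the differential neural tangent kernel (DNTK). Jin and Wu showed that both are invariant under the orthogonal group $\OO(d)$. We determine all of their common symmetries. For networks with bias, of any depth $L\ge2$, in any dimension $d\ge2$ and with any sufficiently regular non-polynomial activation, the bijections that preserve both kernels are exactly $\pm g$ with $g\in\OO(d)$. No linearity, continuity or locality is assumed. The DNTK alone has the same symmetry group for all two-layer networks, for the usual activations at every depth, and for every smooth activation outside a discrete set of gains. At every depth and with no exceptional activations, a change of variables that preserves the DNTK on an open set is orthogonal. We also prove that each layerwise component of the deep DNTK is invariant, which answers a question of Jin and Wu.
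\end{abstract}
\maketitle

\section{Introduction}

The neural tangent kernel (NTK) \cite{Jacot} describes the gradient training of a neural network in the limit of infinite width. For a fully connected network it depends on two inputs only through their lengths and their inner product. This orthogonal invariance underlies the closed formulas of Cho and Saul \cite{ChoSaul} and the harmonic analysis of Bietti and Bach \cite{BiettiBach}. Gerken and Kessel \cite{GerkenKessel} use it to prove the equivariance of ensembles trained on augmented data. A network kernel can, however, have more symmetries than its architecture suggests. For suitable periodic activations, the covariance of the output is invariant under all Euclidean motions \cite{Meronen}.

The loss of a physics-informed neural network (PINN) \cite{Raissi} contains differential operators, and so does its tangent kernel \cite{Wang,Gan}. Jin and Wu \cite{JWpos} introduced the differential neural tangent kernel (DNTK), which is defined on pairs of an operator and a point, and proved its positivity. Further results concern its null space \cite{Lyu} and the extreme eigenvalues of its Gram matrices \cite{JWeig}. The work closest to ours is \cite{JWsym}. There Jin and Wu prove that the DNTK and the covariance are unchanged when an orthogonal matrix acts on points and operators together. For two-layer networks they prove the same for the contribution of each weight matrix and each bias vector, and they leave the deep case of this refinement open. Their theorems bound the symmetry group from below. We know of no earlier bound from above, even for the ordinary NTK.

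In this work we compute the group. Our main result, Theorem \ref{T:joint}, states that the common symmetries of the DNTK and the covariance, among \emph{all} bijections of their domain, form the group $\{\pm1\}\times\OO(d)$. It holds for networks with bias, at every depth and for every non-polynomial activation of the required regularity. Thus the invariance theorem of \cite{JWsym} becomes an equivalence. Theorem \ref{T:alone} reaches the same conclusion from the DNTK alone, for all two-layer networks and for large classes of deep ones. Theorem \ref{T:local} is a local version that applies to the domain of a boundary value problem. Theorem \ref{T:layer}, which is elementary, settles the question about layerwise components.

The upper bound is proved in three steps. A Baire category argument first shows that an abstract symmetry is a weighted change of variables. Next, the normalized kernel induces a Riemannian metric on the input space, and a single additional symmetry forces this metric to be that of a complete Euclidean or hyperbolic space. Finally, the layer structure of the DNTK rules out both spaces. Metrics induced by wide networks were studied in \cite{Poole,Zavatone}. The second step is similar in spirit to the dichotomy of Mart\'in, Mas and Vukoti\'c \cite{MMV} and of Hartz and Tornes \cite{HartzTornes} for unitary weighted composition operators. Their theorems concern holomorphic kernels and are not used here. We also use the mollification argument of Leshno et al.\ \cite{Leshno}, Hermite expansions as in \cite{Daniely}, and a passage to completely monotone functions in the manner of Schoenberg \cite{Schoenberg}.

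Section \ref{S:Prelim} recalls the kernels and defines their symmetries. Section \ref{S:Sym} states the theorems, Section \ref{S:Impl} gives consequences for PINNs, and Section \ref{S:Concl} lists what remains open. The proofs are in the appendices. We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The letter $Z$ denotes a standard Gaussian variable, and ``analytic'' means real analytic.

\section{Preliminaries}\label{S:Prelim}

\subsection{The DNTK and its components}
We use the network of \cite{JWsym}, with widths $d_0=d,d_1,\dots,d_L$:
\[
f^{(1)}(x)=W^{(1)}x+\gamma b^{(1)},\qquad
f^{(\ell+1)}(x)=d_\ell^{-1/2}\,W^{(\ell+1)}\sigma\big(f^{(\ell)}(x)\big)+\gamma b^{(\ell+1)}.
\]
Here $\gamma\ge0$ is fixed, and the entries of $\theta=(W^{(\ell)},b^{(\ell)})_{\ell\in[L]}$ are independent standard Gaussians. Let $m\in\N\cup\{\infty\}$ bound the order of the differential operators, where $m=\infty$ allows every finite order.

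\begin{assumption}\label{A:reg}
The activation $\sigma$ is of class $C^m$. If $m<\infty$, then $\sigma^{(m)}$ is continuously differentiable outside a closed discrete set. For each finite $j\le m+1$ we have $|\sigma^{(j)}(t)|\le C_je^{C_j|t|}$.
\end{assumption}

This assumption is in force throughout. It admits the usual smooth activations, and the RePU function $t_+^s$ for $s\ge m+1$. The upper bounds on the symmetry group also need the following.

\begin{assumption}\label{A:nondeg}
We have $d\ge2$, $L\ge2$, $m\ge1$ and $\gamma>0$, and $\sigma$ is not a polynomial.
\end{assumption}

In \cite{JWsym}, a \emph{marked point} $x^\AA$ consists of a point $x\in\R^d$ and an operator $\AA=\sum_\alpha a_\alpha\partial^\alpha$. The network and its kernels depend on $x^\AA$ only through the functional $u\mapsto\AA u(x)$, so we identify the marked point with this functional. Let $J_x$ be the span of the functionals $\partial^\alpha|_x$ with $|\alpha|\le m$, and let $\delta_x=\partial^0|_x$. The space of marked points is then
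\[
\MM=\bigcup_{x\in\R^d}J_x .
\]
If $\mu=\sum_\alpha a_\alpha\partial^\alpha|_x$ has order $\ord\mu=k$, its principal symbol is $\sum_{|\alpha|=k}a_\alpha\xi^\alpha$. We write $\EE_n$ for the space of finitely supported distributions of order at most $n$. Thus $\EE_m$ is the linear span of $\MM$.

For a centered Gaussian pair $(X,Y)$ with variances $p,q$ and covariance $t$, put $s_\psi[p,q,t]=\E[\psi(X)\psi(Y)]$. The scalar kernels are defined by $\Sigma^{(1)}=\Theta^{(1)}=x^\top y+\gamma^2$ and
\begin{equation}\label{E:rec}
\Sigma^{(\ell+1)}=\gamma^2+s_\sigma,\qquad
\dot\Sigma^{(\ell+1)}=s_{\sigma'},\qquad
\Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+\dot\Sigma^{(\ell+1)}\Theta^{(\ell)},
\end{equation}
where $s_\sigma$ and $s_{\sigma'}$ are evaluated at $[\Sigma^{(\ell)}(x,x),\Sigma^{(\ell)}(y,y),\Sigma^{(\ell)}(x,y)]$. We abbreviate $\Sigma=\Sigma^{(L)}$ and $\Theta=\Theta^{(L)}$. Unrolling \eqref{E:rec} gives
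\begin{equation}\label{E:unroll}
\Theta=\sum_{\ell=1}^L\Sigma^{(\ell)}D_\ell,\qquad D_\ell=\prod_{k=\ell+1}^L\dot\Sigma^{(k)},\qquad D_L=1.
\end{equation}
A scalar kernel $K$ extends bilinearly to distributions by $K(\mu,\nu)=\mu_x\nu_yK(x,y)$. Applying $\mu_x\nu_y$ to \eqref{E:rec}, with the rules of Fa\`a di Bruno and Leibniz, gives the recursions of \cite[Section 2.1]{JWsym}. Lemma \ref{L:basic}(i) justifies the differentiation. Hence the extensions of $\Sigma$ and $\Theta$ to $\MM$ are the covariance $\Sigma^{(L)}_\infty$ and the infinite DNTK $\Theta^{(L)}_\infty$ of that paper.

At finite width, a parameter block $V\in\{W^{(\ell)},b^{(\ell)}:\ell\in[L]\}$ contributes the kernel
\[
\Theta^{(L)}_{V,ij}(\mu,\nu;\theta)=\big\langle\nabla_V\,\mu(f^{(L)}_i),\nabla_V\,\nu(f^{(L)}_j)\big\rangle,\qquad i,j\in[d_L].
\]

\subsection{Symmetries}
For a kernel $K$ on $\MM$, let $\Sym(K)$ be the group of all bijections $\Phi$ of the set $\MM$ such that
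\[
K(\Phi\mu,\Phi\nu)=K(\mu,\nu)\qquad\text{for all }\mu,\nu\in\MM .
\]
Nothing else is required. A priori, $\Phi$ may be discontinuous, may change the order of an operator, and may send two operators at the same point to different points.

A matrix $g\in\OO(d)$ acts on $\MM$ by $(g\mu)(u)=\mu(u\circ g)$. By the chain rule, this is the action $x^\AA\mapsto(gx)^{g\cdot\AA}$ of \cite{JWsym}. Together with $\mu\mapsto-\mu$ it gives a faithful action of $\{\pm1\}\times\OO(d)$. We denote the resulting group of bijections by $\pm\OO(d)$.

\section{Symmetry group of the DNTK}\label{S:Sym}

We start with the lower bound, layer by layer. In the next theorem, if $\gamma=0$ and $\sigma\notin C^{m+1}$, we exclude the marked points at the origin, where the kernels need not be defined.

\begin{theorem}\label{T:layer}
Let $d,L\ge1$, $\gamma\ge0$ and $g\in\OO(d)$.
\begin{itemize}
\item[(i)] At any finite widths, the joint law of the outputs $\mu(f^{(L)}_i)$ and of all the kernels $\Theta^{(L)}_{V,ij}(\mu,\nu;\theta)$ is unchanged when $g$ is applied to all marked points.
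\item[(ii)] As $d_1,\dots,d_{L-1}\to\infty$ successively, $\Theta^{(L)}_{V,ij}(\mu,\nu;\theta)\to\delta_{ij}\Theta_V(\mu,\nu)$ in probability, where
\[
\Theta_{W^{(\ell)}}=(\Sigma^{(\ell)}-\gamma^2)D_\ell,\qquad \Theta_{b^{(\ell)}}=\gamma^2D_\ell .
\]
Each of these $2L$ kernels satisfies $\Theta_V(g\mu,g\nu)=\Theta_V(\mu,\nu)$.
\end{itemize}
\end{theorem}

Since $\Theta=\sum_V\Theta_V$ and $\Sigma=\Theta_{W^{(L)}}+\Theta_{b^{(L)}}$, this contains \cite[Theorems 1 and 2]{JWsym}. Our main result is the matching upper bound.

\begin{theorem}\label{T:joint}
Under Assumption \ref{A:nondeg},
\[
\Sym(\Theta)\cap\Sym(\Sigma)=\pm\OO(d).
\]
That is, a bijection of the marked points preserves the DNTK and the covariance if and only if it is $\mu\mapsto g\mu$ or $\mu\mapsto-g\mu$ for some $g\in\OO(d)$.
\end{theorem}

In the following cases the covariance can be omitted.

\begin{theorem}\label{T:alone}
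Under Assumption \ref{A:nondeg}, we have $\Sym(\Theta)=\pm\OO(d)$ in each of the following cases.
\begin{itemize}
\item[(i)] $L=2$.
\item[(ii)] $\sigma'(t)/|t|^a\to c_\pm$ as $t\to\pm\infty$, for some $a\ge0$ and some real $c_+,c_-$ that are not both zero.
\item[(iii)] $\sigma$ and $\sigma'$ are bounded, and $\sigma'>0$.
\item[(iv)] $\sigma$ is periodic.
\end{itemize}
Moreover, let $\sigma$ be any non-polynomial function that satisfies Assumption \ref{A:reg} with $m=\infty$.
\begin{itemize}
\item[(v)] For the activation $\varepsilon\sigma$, we have $\Sym(\Theta)=\pm\OO(d)$ for all gains $\varepsilon>0$, with at most finitely many exceptions in each bounded interval.
\end{itemize}
\end{theorem}

The depth is arbitrary in (ii)--(v). Case (ii) includes RePU, softplus, GELU and SiLU. Case (iii) includes tanh, the logistic function, erf and arctan. Case (iv) includes the sine.

For changes of variables no exception is needed, and the conclusion is local. It suffices to test the DNTK on the identity operator.

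\begin{theorem}\label{T:local}
Let Assumption \ref{A:nondeg} hold, and let $\Omega\subset\R^d$ have nonempty interior. A map $\phi:\Omega\to\R^d$ satisfies
\[
\Theta(\phi(x),\phi(y))=\Theta(x,y)\qquad\text{for all }x,y\in\Omega
\]
if and only if it is the restriction of some $g\in\OO(d)$.
\end{theorem}

\begin{remark}\label{R:sine}
The covariance alone does not determine the group. For $\sigma=\sin+\cos$ we have $\sigma(X)\sigma(Y)=\cos(X-Y)+\sin(X+Y)$, and hence $s_\sigma[p,q,t]=e^{-(p+q-2t)/2}$. So $\Sigma$ depends only on $|x-y|$ at every depth $L\ge2$, and $\Sym(\Sigma)$ contains all translations; compare \cite{Meronen}. By Theorem \ref{T:alone}(iv), the DNTK of the same network has no additional symmetry.
\end{remark}

\begin{remark}
The bias cannot be dropped. For $\gamma=0$ and $\sigma=\cos$ the network is even. Exchanging $\mu$ and $(-I_d)\mu$ over a single pair of points $\pm x$ then preserves both kernels, so Theorems \ref{T:joint}--\ref{T:local} fail. Nor can arbitrary polynomials be admitted. For $\sigma(t)=t$ and $m\ge2$, doubling all second order coefficients preserves both kernels.
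\end{remark}

\section{Implications for PINNs}\label{S:Impl}

A collocation problem for a linear PDE is a finite family $\DD=\{(\mu_i,y_i)\}$ in $\MM\times\R$. It collects the interior, boundary and initial constraints. In the kernel regime, training is modeled by the flow
\begin{equation}\label{E:flow}
\frac{\d}{\d\tau}u^\DD_\tau(\nu)=-\sum_i\Theta(\nu,\mu_i)\big(u^\DD_\tau(\mu_i)-y_i\big),\qquad\nu\in\MM,
\end{equation}
where $u_0^\DD$ is a centered Gaussian process with covariance $\Sigma$. Put $\Phi\DD=\{(\Phi\mu_i,y_i)\}$. We say that a bijection $\Phi$ of $\MM$ \emph{commutes with training} if, for every $\DD$, the processes $u^{\Phi\DD}_\tau(\Phi\nu)$ and $u^\DD_\tau(\nu)$, indexed by $(\tau,\nu)$, have the same law.

\begin{corollary}\label{C:train}
Under Assumption \ref{A:nondeg}, a bijection of $\MM$ commutes with training if and only if it belongs to $\pm\OO(d)$.
\end{corollary}

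Thus any other invertible reformulation of the constraints changes the training of some problem. The next corollary tells which symmetries of a computational domain the kernel inherits.

\begin{corollary}\label{C:domain}
Let Assumption \ref{A:nondeg} hold, and let $\Omega\subset\R^d$ be open and nonempty. The bijections of $\Omega$ that preserve the scalar kernel $\Theta$ form the group $\{g\in\OO(d):g\Omega=\Omega\}$. Moreover, $\Theta(x,y)$ is not a function of $x-y$ on $\Omega\times\Omega$.
\end{corollary}

For example, the kernel inherits all $2^dd!$ symmetries of the cube $(-1,1)^d$. On $(0,1)^d$ it inherits only the $d!$ permutations of the coordinates, and no admissible choice of activation or depth restores the others.

Finally, the proofs of \cite[Propositions 3 and 4]{JWsym} use only the invariance of the kernel. By Theorem \ref{T:layer} they apply to each $\Theta_V$. So on the unit sphere, operators in the same orbit have the same spectrum layer by layer, and invariant operators have zonal kernels layer by layer.

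\section{Conclusion}\label{S:Concl}

Up to a global sign, the orthogonal invariance found by Jin and Wu is the only symmetry of the infinite-width model of a PINN with bias. It holds separately for every block of parameters.

Two questions remain. First, for $L\ge3$ we have not proved that $\Sym(\Theta)=\pm\OO(d)$ for every activation without exception. A counterexample would have to avoid all cases of Theorem \ref{T:alone} and satisfy the functional equation \eqref{E:model}. Theorems \ref{T:joint} and \ref{T:local} have no such restriction. Second, our upper bounds do not cover $d=1$, nor activations such as ReLU that allow only $m=0$. For networks without bias, one could also ask for the symmetries modulo the null space of the kernel.

\appendix

\section{Proofs in Section \ref{S:Sym}}

Assumption \ref{A:nondeg} holds from now on, except in the proof of Theorem \ref{T:layer}. By \eqref{E:rec}, every scalar kernel $K$ above depends only on
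\[
p=|x|^2+\gamma^2,\qquad q=|y|^2+\gamma^2,\qquad t=x^\top y+\gamma^2 .
\]
We write $K[p,q,t]$ for it in these variables. We also put $q_\ell=\Sigma^{(\ell)}(x,x)\ge\gamma^2$ and $T(p)=\Theta[p,p,p]$.

\subsection{Regularity and positivity}
A \emph{feature map} of $K$ is a map $F$ into a Hilbert space with $K(x,y)=\langle F(x),F(y)\rangle$. Part (ii) of the next lemma is a variant of the positivity results in \cite{JWpos,Lyu}. We prove it in the form we need.

\begin{lemma}\label{L:basic}
\begin{itemize}
\item[(i)] $\Sigma^{(\ell)}$ has a feature map $F_\ell$ of class $C^{m+1}$, and $\dot\Sigma^{(\ell)}$ has a feature map $\dot F_\ell$ of class $C^m$. Their derivatives are given by Fa\`a di Bruno's formula.
\item[(ii)] For $\ell\ge2$, the form $\Sigma^{(\ell)}$ is positive definite on $\EE_{m+1}$, and $\dot\Sigma^{(\ell)}$ is positive definite on $\EE_m$.
\item[(iii)] Each kernel $K$ in \eqref{E:rec} is analytic on $\{x\ne y\}$. For $|\alpha|,|\alpha'|\le1$, the function $x\mapsto K(\partial^\alpha|_x,\partial^{\alpha'}|_x)$ is analytic on $\R^d$. For the activation $\varepsilon\sigma$, both statements hold jointly with the variable $\varepsilon>0$.
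\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $F_1(x)=(x,\gamma)$. Given $F_\ell$, compose it with an isonormal process to obtain a centered Gaussian field $X_x$ with covariance $\Sigma^{(\ell)}$. The map $x\mapsto X_x$ is of class $C^{m+1}$ into every $L^r$, $r<\infty$.

Let $\psi=\sigma^{(j)}$ with $j\le m+1$. Since $X_x$ has positive variance, $\psi$ is almost surely continuous at $X_x$. If centered Gaussian variables $X'$ tend to $X_x$ in $L^2$, then $\psi(X')\to\psi(X_x)$ in probability, and in every $L^r$ by the growth bound. For $j\le m$ we have
\[
\psi(X_{x'})-\psi(X_x)=(X_{x'}-X_x)\int_0^1\psi'\big(X_x+s(X_{x'}-X_x)\big)\,\d s .
\]
So $\psi(X_x)$ is of class $C^1$ into every $L^r$, with gradient $\psi'(X_x)\nabla X_x$. Iterating with H\"older's inequality proves the claim for $F_{\ell+1}(x)=(\sigma(X_x),\gamma)$ and $\dot F_{\ell+1}(x)=\sigma'(X_x)$.

(ii) We pass from $\ell$ to $\ell+1$. Let $(\psi,n)$ be $(\sigma,m+1)$ or $(\sigma',m)$. Suppose that $\mu\in\EE_n$ and $\mu(\psi\circ X)=0$ almost surely. By Fa\`a di Bruno's formula, $\mu(\psi\circ v)$ is a function of the jets of $v$ of order $\ord\mu$ on the support of $\mu$.

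If $\ell=1$, then $X$ has a nondegenerate Gaussian law on the space $\mathcal V$ of affine functions. If $\ell\ge2$, then by induction its jets have a nondegenerate Gaussian law on the space $\mathcal V$ of all such jets. In both cases $\mu(\psi\circ v)=0$ for almost every $v\in\mathcal V$. For $\eta\in C_c^\infty(\R)$, Fubini's theorem gives
\[
\mu\big((\psi*\eta)\circ v\big)=\int\eta(s)\,\mu\big(\psi\circ(v-s)\big)\,\d s=0
\]
for almost every $v\in\mathcal V$, and then for every $v\in\mathcal V$ by continuity. Take $v(x)=u^\top x+b$ and apply $\partial_u^\alpha$ at $u=0$. This gives $(\psi*\eta)^{(|\alpha|)}(b)\,\mu(x^\alpha)=0$. As $\psi$ is not a polynomial, the first factor is nonzero for some $\eta$ and $b$. Hence $\mu$ annihilates all polynomials, and $\mu=0$.

(iii) The integral of a function of exponential growth against a Gaussian density is holomorphic in the covariance near any positive definite matrix. For $x\ne y$ the covariance of $(X_x,X_y)$ is positive definite, by $\gamma>0$ if $\ell=1$ and by (ii) otherwise. Induction gives the analyticity of $q_\ell$ and the first claim.

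For the second claim, let $\psi\in\{\sigma,\sigma'\}$. We must consider
\[
\E[\psi(X_x)^2],\qquad\E[\psi(X_x)\psi'(X_x)\partial_iX_x],\qquad\E[\psi'(X_x)^2\partial_iX_x\partial_jX_x].
\]
Write $\partial_iX_x$ as a multiple of $X_x$ plus a Gaussian independent of $X_x$. Each expectation becomes a polynomial in $q_\ell^{-1}$, the covariances of $(X_x,\nabla X_x)$, and one-dimensional Gaussian integrals with variance $q_\ell$. These are analytic by induction, and the Leibniz rule handles $\Theta^{(\ell)}$. A gain $\varepsilon$ only multiplies $s_\sigma$ and $s_{\sigma'}$ by $\varepsilon^2$, so the same induction gives joint analyticity.
\end{proof}

By \eqref{E:unroll}, $\Theta$ has the $C^m$ feature map
\[
F=\bigoplus_{\ell=1}^LF_\ell\otimes\dot F_{\ell+1}\otimes\dots\otimes\dot F_L .
\]
Hence $\|\mu\|=\Theta(\mu,\mu)^{1/2}\ge\Sigma(\mu,\mu)^{1/2}$ is a norm on $\EE_m$. In this norm $x\mapsto\partial^\alpha|_x$ is continuous. For $|\alpha|<m$ it is differentiable, with partial derivatives $\partial^{\alpha+e_i}|_x$. We call $u=\langle v,F(\cdot)\rangle$ a \emph{test function}. For such $u$, the functional $\mu\mapsto\mu(u)$ is norm continuous.

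\begin{lemma}\label{L:test}
Let $y\in\R^d$.
\begin{itemize}
\item[(i)] Every jet at $y$ of finite order at most $m+1$ is the jet of a test function of class $C^{m+1}$.
\item[(ii)] For $0\ne\mu\in J_y$ there is a test function $u$ with $\mu(u)\ne0$ such that $x_1u,\dots,x_du$ are also test functions.
\item[(iii)] Let $\mu_n\in J_{y_n}$ have order at most $k$, with $(y_n)$ bounded. If $\mu_n\to\mu\in J_y\setminus\{0\}$ in norm, then $y_n\to y$, $\ord\mu\le k$, and the coefficients of $\mu_n$ converge to those of $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use the summand $F_L$ of $F$. Its derivatives at $y$ are linearly independent by Lemma \ref{L:basic}(ii).

(ii) Take $u=\prod_{k=2}^L\langle v_k,\dot F_k(\cdot)\rangle$. The summand $(x,\gamma)\otimes\dot F_2\otimes\dots\otimes\dot F_L$ of $F$ shows that $u$ and the $x_ju$ are test functions. By Lemma \ref{L:basic}(ii), each factor can be given any jet of order $\ord\mu$ at $y$. Give the first factor a jet on which $\mu$ does not vanish, and give the others the jet of the constant $1$.

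(iii) The Gram matrix of $\{\partial^\alpha|_z:|\alpha|\le\min(k,m)\}$ is continuous in $z$ and positive definite. So the coefficients of $\mu_n$ are bounded. Along any subsequence on which the points and the coefficients converge, $\mu_n$ converges in norm to the marked point given by their limits. That marked point must be $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{T:layer}}
Part (i) is the usual rotation of the first layer, as in \cite{Ng}. Let $R_g\theta$ be obtained from $\theta$ by replacing $W^{(1)}$ with $W^{(1)}g$. Then $f^{(L)}(gx;\theta)=f^{(L)}(x;R_g\theta)$, so
\[
(g\mu)\big(f^{(L)}_i(\cdot;\theta)\big)=\mu\big(f^{(L)}_i(\cdot;R_g\theta)\big).
\]
The map $R_g$ is orthogonal on each block. Therefore $\Theta^{(L)}_{V,ij}(g\mu,g\nu;\theta)=\Theta^{(L)}_{V,ij}(\mu,\nu;R_g\theta)$. Since $R_g\theta$ has the law of $\theta$, part (i) follows.

For (ii) we follow the induction of \cite{Jacot}, one block at a time. Lemma \ref{L:basic}(i) remains valid here, because its proof only needs $\sigma^{(j)}$ to be almost surely continuous at $X_x$. By the central limit theorem, applied layer by layer, the jets of the components of $f^{(k)}$ at finitely many points converge in law to independent copies of the Gaussian jets with covariance $\Sigma^{(k)}$.

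Let $V$ belong to layer $\ell$. At that layer the scalar kernels are $\Theta^{(\ell)}_{b^{(\ell)},ij}=\gamma^2\delta_{ij}$ and
\[
\Theta^{(\ell)}_{W^{(\ell)},ij}(x,y)=\frac{\delta_{ij}}{d_{\ell-1}}\sum_r\sigma(f^{(\ell-1)}_r(x))\,\sigma(f^{(\ell-1)}_r(y)),
\]
the latter being replaced by $\delta_{ij}x^\top y$ if $\ell=1$. By the law of large numbers, this converges with its derivatives to $\delta_{ij}(\Sigma^{(\ell)}-\gamma^2)$. For $k\ge\ell$ the chain rule gives
\[
\Theta^{(k+1)}_{V,ij}(x,y)=\frac1{d_k}\sum_{r,s}W^{(k+1)}_{ir}W^{(k+1)}_{js}\,\sigma'(f^{(k)}_r(x))\,\sigma'(f^{(k)}_s(y))\,\Theta^{(k)}_{V,rs}(x,y).
\]
Suppose that $\Theta^{(k)}_{V,rs}$ converges with its derivatives to $\delta_{rs}K$. Apply $\mu_x\nu_y$ and let $d_1,\dots,d_{k-1}\to\infty$. By the continuous mapping theorem, the right side converges in law to an average of $d_k$ independent and identically distributed integrable terms with mean $\delta_{ij}(\dot\Sigma^{(k+1)}K)(\mu,\nu)$. Letting $d_k\to\infty$ completes the induction and proves the formulas.

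Each scalar kernel $\Theta_V$ depends only on $(p,q,t)$, so $\Theta_V(gx,gy)=\Theta_V(x,y)$. Applying $\mu_x\nu_y$ gives the invariance. \qed

\subsection{Proof of Theorem \ref{T:joint}}
We first show that every symmetry is a weighted change of variables.

\begin{proposition}\label{P:structure}
For $\Phi\in\Sym(\Theta)$ there are a $C^1$ diffeomorphism $\phi$ of $\R^d$ and a continuous function $c$ without zeros such that $\Phi\delta_x=c(x)\delta_{\phi(x)}$ for all $x$. The pair $(c,\phi)$ determines $\Phi$.
\end{proposition}

\begin{proof}
\underline{Step 1. The base map.}
If $\sum a_i\mu_i=0$ with $\mu_i\in\MM$, then $\|\sum a_i\Phi\mu_i\|=0$. So $\Phi$ extends to a linear isometry of $\EE_m$. A sum of two nonzero marked points at different points does not belong to $\MM$. Hence the subspace $\Phi J_x\subset\MM$ lies in a single $J_{\phi(x)}$. The same holds for $\Phi^{-1}$, so $\phi$ is a bijection and $\Phi J_x=J_{\phi(x)}$.

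Put $\mu^\alpha_x=\Phi(\partial^\alpha|_x)\ne0$. This is norm continuous in $x$, and $\partial_{x_i}\mu_x^\alpha=\mu_x^{\alpha+e_i}$ for $|\alpha|<m$. In particular, the family $\mu^0_x$ determines $\Phi$.

Call an open ball \emph{regular} if $\phi$ is bounded and $\ord\mu_x^0$ is constant on it. By Lemma \ref{L:test}(iii), the sets
\[
E_{N,k}=\{x:|\phi(x)|\le N,\ \ord\mu^0_x\le k\},\qquad N,k\in\N,
\]
are closed, and $\phi$ is continuous on each of them. They cover $\R^d$. By Baire's theorem, every ball contains a ball that lies in one of them. In this smaller ball, the set where $\ord\mu_x^0$ is maximal is open. Thus every ball contains a regular ball.

\underline{Step 2. Differentiation.}
Let $U$ be a regular ball and $|\alpha|<m$. Suppose that $\mu^\alpha_x$ has constant order $k$ on $U$, with principal symbol $P_x$. We claim that $\phi$ is differentiable on $U$ and that
\begin{equation}\label{E:raise}
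\mu_x^{\alpha+e_i}-P_x(\partial)\,\big(\partial_i\phi(x)^\top\partial\big)\big|_{\phi(x)}\quad\text{has order at most }k .
\end{equation}
Fix $x\in U$, and put $y=\phi(x)$ and $\eta=\phi(x+z)-y$. As $z\to0$, Lemma \ref{L:test}(iii) shows that $\eta\to0$ and that the coefficients of $\mu^\alpha_{x+z}$ tend to those of $\mu_x^\alpha$. Let $u\in C^{m+1}$ be a test function whose $k$-jet at $y$ vanishes. We compute $\mu^\alpha_{x+z}(u)$ in two ways, by Taylor expansion of $u$ at $y$ and by differentiability of $\mu_x^\alpha$ in norm. The result is
\begin{equation}\label{E:taylor}
\sum_j\eta_j\,P_x(\partial)\partial_ju(y)+o(|\eta|)=\sum_iz_i\,\mu_x^{\alpha+e_i}(u)+o(|z|).
\end{equation}
The polynomials $\xi_jP_x(\xi)$, $j\in[d]$, are linearly independent and homogeneous of degree $k+1$. By Lemma \ref{L:test}(i), there are such test functions $u_1,\dots,u_d$ with $P_x(\partial)\partial_ju_l(y)=\delta_{jl}$. For these, \eqref{E:taylor} reads $\eta+o(|\eta|)=Mz+o(|z|)$ with a matrix $M$. Hence $\eta=O(|z|)$, and $\phi$ is differentiable at $x$.

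For general $u$, \eqref{E:taylor} now says that the difference in \eqref{E:raise} annihilates every $C^{m+1}$ test function with vanishing $k$-jet at $y$. Lemma \ref{L:test}(i) gives \eqref{E:raise}.

\underline{Step 3. The order is zero on a dense set.}
Let $U$ be a regular ball, with $\ord\mu_x^0=k$ and principal symbol $P_x$. On $U$ the map $\phi$ is continuous and injective, so $\phi(U)$ is open by invariance of domain. After shrinking $U$, we may assume that $\phi(U)$ lies in a ball that is regular for $\Phi^{-1}$. By Step 2, both $\phi$ and $\phi^{-1}$ are differentiable there. So $D\phi$ is invertible on $U$.

Induction with \eqref{E:raise} shows that, on $U$ and for $|\alpha|\le m$, the marked point $\mu_x^\alpha$ has order $k+|\alpha|$ and principal symbol
\[
P_x(\xi)\,\big(D\phi(x)^\top\xi\big)^\alpha .
\]
For fixed $|\alpha|$ these symbols are linearly independent. Every nonzero element of $\Phi J_x$ therefore has order at least $k$. But $\delta_{\phi(x)}\in\Phi J_x$, so $k=0$. Thus $S=\{x:\ord\mu_x^0=0\}$ is dense.

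\underline{Step 4. No escape to infinity.}
Let $x\in\R^d$ and let $x_n\in S$ tend to $x$. Write $\mu^0_{x_n}=c_n\delta_{y_n}$, and choose $u$ for $\mu_x^0$ as in Lemma \ref{L:test}(ii). Then $c_nu(y_n)\to\mu^0_x(u)\ne0$, and the vectors $c_nu(y_n)y_n$ also converge. So $(y_n)$ is bounded.

Lemma \ref{L:test}(iii) now shows that $S=\R^d$ and that $\phi$ and $c$ are continuous. In particular every ball is regular. By \eqref{E:raise}, $\mu_x^{e_i}$ has order at most one, with first order coefficients $c(x)\partial_i\phi(x)$. These are continuous by Lemma \ref{L:test}(iii). Hence $\phi\in C^1$, and likewise $\phi^{-1}\in C^1$.
\end{proof}

Next we turn to geometry. For $K\in\{\Sigma,\Theta\}$ put
\[
\widehat K(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}},\qquad
G^K_{ij}(x)=\partial_{x_i}\partial_{y_j}\widehat K(x,y)\big|_{y=x}.
\]
Thus $G^K$ is the pullback of the Hilbert metric by the normalized feature map. By Lemma \ref{L:basic} it is positive definite and analytic, and it is $\OO(d)$-invariant. If $\Phi\in\Sym(\Theta)\cap\Sym(K)$, then
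\begin{equation}\label{E:weighted}
c(x)c(y)K(\phi(x),\phi(y))=K(x,y).
\end{equation}
Since $c$ has constant sign, $\phi$ preserves $\widehat K$ and is an isometry of $G^K$.

Let $e\perp x$ be a unit vector. The reflection in $e^\perp$ shows that $K(\partial_e|_x,\delta_x)=0$ for every kernel $K$ in \eqref{E:rec}. Put $K^\perp(x)=K(\partial_e|_x,\partial_e|_x)$. Then $(K_1K_2)^\perp=K_1^\perp K_2+K_1K_2^\perp$ on the diagonal. Also $\partial_eX_x$ is independent of $X_x$. Hence $(\Sigma^{(1)})^\perp=1$ and
\begin{equation}\label{E:perp}
(\Sigma^{(\ell+1)})^\perp=\E[\sigma'(\sqrt{q_\ell}Z)^2]\,(\Sigma^{(\ell)})^\perp,\qquad
(\dot\Sigma^{(\ell+1)})^\perp=\E[\sigma''(\sqrt{q_\ell}Z)^2]\,(\Sigma^{(\ell)})^\perp .
\end{equation}
In particular $\Sigma^\perp(x)=D_1(x,x)$. In polar coordinates,
\begin{equation}\label{E:polar}
G^K=\d\varrho^2+w^2G_{\mathbb S^{d-1}},\qquad w^2=\frac{|x|^2K^\perp(x)}{K(x,x)}.
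\end{equation}
Here $G_{\mathbb S^{d-1}}$ is the round metric, and $\varrho$ is the $G^K$-distance from the origin. It is an analytic function of $|x|$ with positive derivative.

We use three standard facts of Riemannian geometry \cite{Petersen}.
\begin{itemize}
\item A $C^1$ local isometry is smooth. On a connected manifold it is determined by its value and differential at one point.
\item A homogeneous Riemannian manifold is complete.
\item A complete simply connected manifold of constant curvature is a sphere, a Euclidean space or a hyperbolic space.
\end{itemize}

\begin{lemma}\label{L:dichotomy}
Let $K\in\{\Sigma,\Theta\}$, and suppose that $\Gamma=\Sym(\Theta)\cap\Sym(K)$ is strictly larger than $\pm\OO(d)$. Then the base maps of $\Gamma$ act transitively on $\R^d$, and $(\R^d,G^K)$ is isometric to a Euclidean or hyperbolic space. Moreover, $w\to\infty$ as $|x|\to\infty$, and $\widehat K(x,y)$ depends only on the $G^K$-distance between $x$ and $y$.
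\end{lemma}

\begin{proof}
Let $\Phi\in\Gamma$ satisfy $\phi(0)=0$. The matrix $G^K(0)$ is scalar, so $g=D\phi(0)$ is orthogonal, and the isometries $\phi$ and $g$ coincide. Then \eqref{E:weighted} gives $c\equiv1$ or $c\equiv-1$, so $\Phi\in\pm\OO(d)$.

Consequently the orbit of $0$ contains a point $x_0\ne0$, and with it the sphere $\{|x|=|x_0|\}$. This sphere is connected because $d\ge2$. So for some $r>0$ it contains points at every $G^K$-distance in $[0,r]$ from $x_0$. Moving $x_0$ to $0$ and rotating, we find that the orbit contains the ball $\{\varrho\le r\}$. It then contains the ball of radius $r$ about each of its points. Hence it is open and closed, and equals $\R^d$.

The metric is therefore homogeneous, and so complete. Its curvature is constant, because $\OO(d)$ is transitive on the tangent planes at $0$. Since $\R^d$ is simply connected and not compact, the curvature is $-\kappa^2$ with $\kappa\ge0$. Thus $\varrho\to\infty$ as $|x|\to\infty$, and $w=\varrho$ or $w=\kappa^{-1}\sinh(\kappa\varrho)$. Finally, the base maps are transitive on pairs at a given distance: move the first point to $0$ and rotate the second.
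\end{proof}

\begin{proof}[Proof of Theorem \ref{T:joint}]
Theorem \ref{T:layer} gives the inclusion of $\pm\OO(d)$. Suppose that it is strict, and apply Lemma \ref{L:dichotomy} with $K=\Sigma$. Equation \eqref{E:weighted} holds for both kernels with the same $c$. Hence the ratio $\Theta(x,x)/\Sigma(x,x)$ is invariant under a transitive group, so it is constant. On the other hand, \eqref{E:polar}, \eqref{E:perp} and the term $\ell=1$ of \eqref{E:unroll} give
\[
w^2=\frac{|x|^2D_1(x,x)}{\Sigma(x,x)}\le\frac{\Theta(x,x)}{\Sigma(x,x)}.
\]
This contradicts $w\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T:alone}}
Let $H_n$ be the monic Hermite polynomials for the standard Gaussian. Mehler's formula states that
\begin{equation}\label{E:mehler}
s_\sigma[p,q,t]=\sum_{n\ge0}a_n(p)a_n(q)\frac{t^n}{n!},\qquad
a_n(p)=p^{-n/2}\,\E[\sigma(\sqrt pZ)H_n(Z)]=\partial_v^n\,\E[\sigma(v+\sqrt pZ)]\big|_{v=0}.
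\end{equation}
In particular $s_{\sigma'}=\partial_ts_\sigma$. The $a_n$ are analytic on $(0,\infty)$, and the heat equation gives
\begin{equation}\label{E:heat}
a_{n+2}=2a_n' .
\end{equation}
Since $\sigma$ is not a polynomial, infinitely many $a_n(p)$ are nonzero for each $p$.

Define $\beta(p)>0$ by $\beta^2=\Theta^\perp/T$, so that $w=|x|\beta$ for the metric $G^\Theta$. For $p,q>2\gamma^2$, every $t$ near $0$ is attained by a pair $x\ne y$. For such $p,q$ and $n\ge1$, put
\[
u_n(p,q)=\frac{\partial_t^n\Theta[p,q,0]}{\sqrt{T(p)T(q)}\,\beta(p)^n\beta(q)^n}.
\]

\begin{lemma}\label{L:model}
Suppose that $\Sym(\Theta)\ne\pm\OO(d)$. Then $p\beta(p)^2\to\infty$ as $p\to\infty$. There are a smooth function $A$ on $(\gamma^2,\infty)^2$ with $A(p,p)=p\beta(p)^2$, and a continuous function $h$ on $[0,\infty)$ with $h(0)=1$, such that for all $x,y\ne0$
\begin{equation}\label{E:model}
\Theta[p,q,t]=\sqrt{T(p)T(q)}\;h\big(A(p,q)-\beta(p)\beta(q)t\big).
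\end{equation}
The function $h$ is completely monotone, that is, $(-1)^nh^{(n)}\ge0$ on $(0,\infty)$ for all $n\ge0$. Moreover, for $p,q>2\gamma^2$ we have $u_n=(-1)^nh^{(n)}(A)$ and
\begin{equation}\label{E:relation}
u_{k+1}\,\partial_pu_n=u_{n+1}\,\partial_pu_k\qquad\text{for all }n,k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:dichotomy} with $K=\Theta$. First, $p\beta^2\ge w^2\to\infty$. Put $\zeta=\frac12\dist(x,y)^2$ in the Euclidean case and $\zeta=\kappa^{-2}(\cosh(\kappa\dist(x,y))-1)$ in the hyperbolic case. Then $\widehat\Theta=h(\zeta)$ for a continuous $h$. By the law of cosines at the origin, $\zeta$ is a smooth function of $(p,q)$ minus
\[
w(x)w(y)\cos\angle(x,y)=\beta(p)\beta(q)(t-\gamma^2).
\]
This proves \eqref{E:model}. Taking $x=y$ gives the value of $A(p,p)$.

By \eqref{E:rec} and Mehler's formula, $\Theta[p,p,t]$ is a power series in $t$ with nonnegative coefficients, convergent for $|t|\le p$. For $p>2\gamma^2$ we have
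\[
h(z)=\Theta[p,p,p-z/\beta^2]/T\qquad\text{for }0\le z\le p\beta^2 .
\]
So $h$ is completely monotone on $(0,p\beta^2)$, and these intervals exhaust $(0,\infty)$. Differentiating \eqref{E:model} in $t$ gives the formula for $u_n$. Hence $\partial_pu_n=-u_{n+1}\partial_pA$, which implies \eqref{E:relation}.
\end{proof}

The next lemma combines \eqref{E:relation} with the heat equation.

\begin{lemma}\label{L:hermite}
Let $\lambda>0$, and let $N,B$ be positive analytic functions on $(2\gamma^2,\infty)$. Put $b_n=a_n/(NB^n)$. If the functions $(n+\lambda)b_n(p)b_n(q)$ satisfy \eqref{E:relation} in place of $u_n$, then $b_n$ is constant for every $n\ge1$.
\end{lemma}

\begin{proof}
Suppose that $b_j$ is not constant for some $j\ge1$. If $k\ge1$ and $b_{k+1}\not\equiv0$, the left side of \eqref{E:relation} with $n=j$ is not identically zero. So $b_k$ is not constant. Infinitely many $b_{k+1}$ are nonzero, and downward induction shows that no $b_k$ with $k\ge1$ is constant. Thus \eqref{E:relation} says that the nonzero function
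\begin{equation}\label{E:quotient}
\frac{n+\lambda}{n+\lambda+1}\cdot\frac{b_n'(p)}{b_{n+1}(p)}\cdot\frac{b_n(q)}{b_{n+1}(q)}
\end{equation}
does not depend on $n\ge1$.

Fix $p$ outside the countable set of zeros of all $b_n$ and $b_n'$, $n\ge1$. The dependence of \eqref{E:quotient} on $q$ shows that each $b_{n+1}/b_n$ is a constant multiple of $b_2/b_1$. Taking logarithmic derivatives, we see that $\Lambda(n)=b_n'(p)/b_n(p)$ is a nonzero affine function of $n$. Now put $q=p$ in \eqref{E:quotient} and multiply the cases $n$ and $n+1$. For some $C\ne0$ independent of $n$,
\[
\Big(\frac{b_{n+2}(p)}{b_n(p)}\Big)^2=C^2\,\frac{n+\lambda}{n+\lambda+2}\,\Lambda(n)\Lambda(n+1).
\]
By \eqref{E:heat}, the ratio $b_{n+2}/b_n=2B^{-2}(\Lambda(n)+N'/N+nB'/B)$ at $p$ is also affine in $n$. So there is an affine function $\widetilde\Lambda$ such that, as polynomials in $n$,
\[
(n+\lambda)\,\Lambda(n)\Lambda(n+1)=(n+\lambda+2)\,\widetilde\Lambda(n)^2 .
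\]
Then $-\lambda$ is a root of $\widetilde\Lambda$, and so a double root of the right side. Hence $\Lambda(n)\Lambda(n+1)$ vanishes at both $-\lambda$ and $-\lambda-2$. This is impossible, since it has either no roots or two roots that differ by $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:alone}]
In cases (i)--(iv), suppose that $\Sym(\Theta)\ne\pm\OO(d)$, so that Lemma \ref{L:model} applies. For $q=p$ it gives
\begin{equation}\label{E:sphere}
\Theta[p,p,t]=T(p)\,h\big(\beta(p)^2(p-t)\big)\ge0,\qquad 2\gamma^2-p\le t\le p .
\end{equation}
Below, $c$ and $C$ are positive constants independent of $p$ and $t$. We also write
\[
K_\lambda=(\lambda+t\partial_t)s_\sigma=\sum_{n\ge0}(n+\lambda)a_n(p)a_n(q)\frac{t^n}{n!}.
\]

\underline{Case (i).}
Here $\Theta=\gamma^2+K_1$. So $u_n=(n+1)b_n(p)b_n(q)$ with $b_n=a_n/(\sqrt T\beta^n)$, and each $b_n$ with $n\ge1$ is constant by Lemma \ref{L:hermite}. The derivatives of a completely monotone function tend to $0$ at infinity. Hence $u_n(p,p)=(-1)^nh^{(n)}(p\beta^2)\to0$. It follows that $a_n=0$ for all $n\ge1$, a contradiction.

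\underline{Case (ii).}
Put $\psi(z)=c_\pm|z|^a$ for $\pm z>0$, and $\Psi(z)=\int_0^z\psi$. As $Q\to\infty$, dominated convergence gives
\[
Q^{-a/2}\sigma'(\sqrt QZ)\to\psi(Z),\qquad Q^{-(a+1)/2}\sigma(\sqrt QZ)\to\Psi(Z)\qquad\text{in }L^2 .
\]
In particular $q_{\ell+1}\sim q_\ell^{a+1}\E[\Psi(Z)^2]\to\infty$ as $p\to\infty$. Define
\[
k(\rho)=\frac{s_\Psi[1,1,\rho]}{\E[\Psi(Z)^2]},\qquad \dot k(\rho)=\frac{s_\psi[1,1,\rho]}{\E[\Psi(Z)^2]}.
\]
These are power series with nonnegative coefficients, continuous on $[-1,1]$. Since $\Psi$ is not constant, $k$ is strictly increasing on $[0,1]$.

Evaluate the kernels at $[p,p,\rho p]$ with $\rho\in[0,1]$, and let $p\to\infty$. By induction on $\ell$, we have $\Sigma^{(\ell)}/q_\ell\to\rho_\ell$ and $\Theta^{(\ell)}/q_\ell\to\vartheta_\ell$, where
\[
\rho_1=\vartheta_1=\rho,\qquad\rho_{\ell+1}=k(\rho_\ell),\qquad\vartheta_{\ell+1}=\rho_{\ell+1}+\dot k(\rho_\ell)\vartheta_\ell .
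\]
So $\vartheta_L$ is strictly increasing in $\rho\in[0,1]$. But \eqref{E:sphere} gives, for every $\rho\in[0,1)$,
\[
\frac{\vartheta_L(\rho)}{\vartheta_L(1)}=\lim_{p\to\infty}h\big((1-\rho)p\beta^2\big)=h(\infty).
\]
This is a contradiction.

\underline{Case (iii).}
For $\ell\ge2$ the kernels $\Sigma^{(\ell)}$ and $\dot\Sigma^{(\ell)}$ are bounded. For $\ell\ge3$ we also have $\dot\Sigma^{(\ell)}\ge c$. Indeed, the Gaussian pair that defines it has bounded variances, so it lies in a fixed compact set with probability at least $1/2$, and $\sigma'$ is continuous and positive. By \eqref{E:unroll}, for $t<0$,
\[
\Theta[p,p,t]\le C+c\,t\,s_{\sigma'}[p,p,t].
\]
Since $\sigma'$ is integrable, dominated convergence gives, for $|\rho|<1$,
\[
\lim_{p\to\infty}p\,s_{\sigma'}[p,p,\rho p]=\frac{(\int_\R\sigma')^2}{2\pi\sqrt{1-\rho^2}} .
\]
Choose $\rho$ close to $-1$, and then $p$ large. Then $\Theta[p,p,\rho p]<0$, which contradicts \eqref{E:sphere}.

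\underline{Case (iv).}
Now $\sigma,\sigma',\sigma''$ are bounded. The expectation $\E[\sigma'(\sqrt QZ)^2]$ is positive and continuous in $Q\ge\gamma^2$, and it tends to the mean of $(\sigma')^2$ as $Q\to\infty$. So \eqref{E:unroll} and \eqref{E:perp} give $cp\le T(p)\le Cp$ and $\Theta^\perp\le Cp$. In particular $\beta^2\le C$.

The function $\sigma'$ has mean zero and, being Lipschitz, an absolutely convergent Fourier series. Hence $|\E[\sigma'(v+\sqrt zZ)]|\le Ce^{-cz}$ uniformly in $v$. For a Gaussian pair with parameters $[p,p,p-z]$ and $0\le z\le p$, the conditional variance of one variable given the other is $z(2-z/p)\ge z$. Thus $|s_{\sigma'}[p,p,p-z]|\le Ce^{-cz}$. By \eqref{E:unroll} and \eqref{E:sphere},
\[
h(\beta(p)^2z)\le C\big(e^{-cz}+p^{-1}\big),\qquad0\le z\le p .
\]
Since $\beta$ is bounded and $h$ is nonincreasing, letting $p\to\infty$ shows that $h$ decays exponentially. But the constant term of the series $\Theta[p,p,\cdot]$ is at least $\gamma^2$, so
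\[
h(p\beta^2)=\Theta[p,p,0]/T(p)\ge c/p .
\]
It follows that $\beta(p)\to0$. Letting $p\to\infty$ in the previous bound now gives $1=h(0)\le Ce^{-cz}$ for every $z$, a contradiction.

\underline{Case (v).}
Form all kernels with the activation $\varepsilon\sigma$, but keep $a_n$ and $K_\lambda$ as defined for $\sigma$. Every exceptional gain satisfies \eqref{E:relation}. For fixed $n,k,p,q$, both sides of \eqref{E:relation} are analytic in $\varepsilon>0$, by Lemma \ref{L:basic}(iii). If the exceptional gains accumulate in $[0,\infty)$, then \eqref{E:relation} therefore holds along a sequence $\varepsilon\to0$. We show that this is impossible.

For a Gaussian pair with parameters $[p,q,t]$, Gaussian integration by parts gives
\[
\partial_t\E[\psi_1(X)\psi_2(Y)]=\E[\psi_1'(X)\psi_2'(Y)],\qquad
\partial_p\E[\psi_1(X)\psi_2(Y)]=\tfrac12\E[\psi_1''(X)\psi_2(Y)],
\]
and similarly for $q$. Since $\sigma$ is smooth, all derivatives of each $s_{\sigma^{(j)}}$ extend continuously to singular covariances. The limits below therefore hold locally uniformly with all derivatives in $(p,q,t)$, including on the diagonal, where $\Theta^\perp=\partial_t\Theta[p,p,p]$.

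Define $\ddot\Sigma^{(\ell+1)}$ like $\dot\Sigma^{(\ell+1)}$, with the second derivative of the activation. Differentiating \eqref{E:rec} gives
\begin{align*}
\partial_t\Sigma^{(\ell+1)}&=\dot\Sigma^{(\ell+1)}\partial_t\Sigma^{(\ell)},\\
\partial_t\Theta^{(\ell+1)}&=\partial_t\Sigma^{(\ell+1)}+\dot\Sigma^{(\ell+1)}\partial_t\Theta^{(\ell)}+\ddot\Sigma^{(\ell+1)}\Theta^{(\ell)}\partial_t\Sigma^{(\ell)} .
\end{align*}
Put $\chi_j=\E[\sigma^{(j)}(\gamma Z)^2]>0$ and let $\varepsilon\to0$. For $\ell\ge2$, both $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}$ tend to $\gamma^2$. Hence $\varepsilon^{-2}\dot\Sigma^{(\ell+1)}\to\chi_1$ and $\varepsilon^{-2}\ddot\Sigma^{(\ell+1)}\to\chi_2$. With $r_\ell=\varepsilon^{2\ell-2}\chi_1^{\ell-2}$, induction from $\ell=2$ gives
\[
r_\ell^{-1}\partial_t\Sigma^{(\ell)}\to\partial_ts_\sigma,\qquad
r_\ell^{-1}\partial_t\Theta^{(\ell)}\to\partial_tK_{\lambda_\ell},\qquad
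\lambda_\ell=1+(\ell-2)\Big(1+\frac{\gamma^2\chi_2}{\chi_1}\Big).
\]
Write $\lambda=\lambda_L$. Then $\gamma^2\beta^2/r_L$ tends to the positive analytic function
\begin{equation}\label{E:B}
B(p)^2=(\lambda+1)\E[\sigma'(\sqrt pZ)^2]+p\,\E[\sigma''(\sqrt pZ)^2]=\sum_{n\ge1}(n+\lambda)a_n(p)^2\frac{p^{n-1}}{(n-1)!}.
\end{equation}
Consequently $(r_L/\gamma^2)^{n-1}u_n\to(n+\lambda)b_n(p)b_n(q)$, where $b_n=a_n/B^n$. This rescaling preserves \eqref{E:relation}. By Lemma \ref{L:hermite}, every $b_n$ with $n\ge1$ is constant. Dividing \eqref{E:B} by $B^2$, we obtain
\[
1=\sum_{n\ge1}(n+\lambda)b_n^2\,\frac{(pB^2)^{n-1}}{(n-1)!}.
\]
The right side is strictly increasing in $pB^2$, so $pB^2$ is constant. Hence $p^{n/2}a_n(p)=\E[\sigma(\sqrt pZ)H_n(Z)]$ is constant for $p>2\gamma^2$, and by analyticity for all $p>0$. For $n\ge1$ it tends to $0$ as $p\to0$. So $a_n=0$ for all $n\ge1$, a contradiction.
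\end{proof}

\subsection{Proof of Theorem \ref{T:local}}
Orthogonal maps preserve $\Theta$. For the converse, let $\phi$ preserve $\Theta$ on $\Omega$.

\underline{Step 1. The diagonal $T(p)$ tends to infinity.}
The function $|\sigma'|$ has a positive lower bound on some compact interval. Hence there is $c>0$ with $\E[\sigma'(\sqrt QZ)^2]\ge cQ^{-1/2}$ for all $Q\ge\gamma^2$. Given a sequence $p\to\infty$, pass to a subsequence on which every $q_\ell$ converges in $[\gamma^2,\infty]$. Let $\ell$ be the largest index with infinite limit; it exists because $q_1=p$. If $\ell=L$, then $T\ge q_L\to\infty$. Otherwise \eqref{E:unroll} gives
\[
T\ge q_\ell D_\ell(x,x)\ge c^{L-\ell}\,q_\ell^{1/2}\prod_{k=\ell+1}^{L-1}q_k^{-1/2}\to\infty .
\]

\underline{Step 2. The map $\phi$ is a local isometry.}
By Step 1, $\phi$ is bounded on bounded sets. The assignment $\delta_x\mapsto\delta_{\phi(x)}$ extends to a linear isometry on the span of $\{\delta_x:x\in\Omega\}$. So $\phi$ is injective, and it is continuous by Lemma \ref{L:test}(iii).

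If $u$ is a test function, then $\delta_x\mapsto u(\phi(x))$ extends to a bounded functional on this span. By the Riesz theorem, $u\circ\phi$ is the restriction of a test function, so it is $C^1$ in the interior of $\Omega$. By Lemma \ref{L:test}(i), test functions provide $C^1$ coordinates near every point. Hence $\phi$ is $C^1$ in the interior of $\Omega$. It preserves $\widehat\Theta$, so it is a local isometry of $G^\Theta$ there, and is therefore smooth.

\underline{Step 3. The radius is preserved on a ball.}
Regard $T$ and the function $w$ of \eqref{E:polar} as functions of $\varrho\in[0,R)$, where $R\le\infty$. Both are continuous, and both are analytic and positive on $(0,R)$. Also $w(0)=0$, and $T\to\infty$ at $R$.

Choose an open ball $U\subset\Omega$ such that $0\notin U\cup\phi(U)$ and $T'(\varrho)\ne0$ on $U$. Differentiating $T(\varrho\circ\phi)=T(\varrho)$ shows that $\d(\varrho\circ\phi)$ is parallel to $\d\varrho$. Both have unit length. Hence
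\[
\varrho\circ\phi=\epsilon\varrho+s_0\quad\text{on }U,\qquad\text{with }\epsilon\in\{\pm1\},\ s_0\in\R .
\]
The Laplace--Beltrami operator commutes with $\phi$, and $\Delta\varrho=(d-1)w'/w$. So $(w'/w)(\epsilon\varrho+s_0)=\epsilon\,(w'/w)(\varrho)$ on $U$. Write $\tilde s=\epsilon s+s_0$. For some $C>0$ we obtain
\[
w(\tilde s)=Cw(s),\qquad T(\tilde s)=T(s).
\]
These identities hold on an open interval. By analyticity they hold on the whole interval $I=\{s\in(0,R):\tilde s\in(0,R)\}$.

At each end of $I$, one of $s,\tilde s$ tends to $0$ or to $R$. If one tends to $R$, the identity for $T$ forces the other to do so. If one tends to $0$, the other therefore does not tend to $R$, and the identity for $w$ forces it to tend to $0$. Thus $I=(0,R)$, and $\tilde s\to0$ as $s\to0$. So $s_0=0$ and $\epsilon=1$, which means that $|\phi(x)|=|x|$ on $U$.

\underline{Step 4. Conclusion.}
Since $\phi$ preserves $\varrho$ on $U$, it preserves its gradient field. On a small connected product neighborhood $U'\subset U$ in polar coordinates, it therefore has the form $\phi(r\omega)=r\phi_0(\omega)$. By \eqref{E:polar}, $\phi_0$ is a local isometry of the round sphere. Hence $\phi=g$ on $U'$ for some $g\in\OO(d)$.

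Now let $x\in\Omega$ be arbitrary. For $y\in U'$ we have $\Theta(\phi(x),gy)=\Theta(x,y)=\Theta(gx,gy)$. The functions $\Theta(\phi(x),\cdot)$ and $\Theta(gx,\cdot)$ are continuous, and they are analytic on the connected set $\R^d\setminus\{\phi(x),gx\}$. They agree on $gU'$, so they agree everywhere. Thus $\|\delta_{\phi(x)}-\delta_{gx}\|=0$, and $\phi(x)=gx$. \qed

\section{Proofs in Section \ref{S:Impl}}

\subsection{Proof of Corollary \ref{C:train}}
If $\Phi\in\pm\OO(d)$, the two processes solve the same linear equation \eqref{E:flow}, and their initial values have the same law. Conversely, suppose that $\Phi$ commutes with training. Comparing covariances at $\tau=0$ gives $\Phi\in\Sym(\Sigma)$. For $\DD=\{(\mu,1)\}$, equation \eqref{E:flow} gives
\[
\frac{\d}{\d\tau}\,\E\big[u_\tau^\DD(\nu)\big]\Big|_{\tau=0}=\Theta(\nu,\mu).
\]
Comparing means therefore gives $\Phi\in\Sym(\Theta)$, and Theorem \ref{T:joint} applies. \qed

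\subsection{Proof of Corollary \ref{C:domain}}
The first claim is immediate from Theorem \ref{T:local}. If $\Theta(x,y)$ were a function of $x-y$ on $\Omega\times\Omega$, a small nonzero translation would preserve $\Theta$ on a small ball in $\Omega$. Such a translation is not the restriction of a linear map, which contradicts Theorem \ref{T:local}. \qed

\end{document}
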